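\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Attainable Responses of Geometrically Nonlinear\\ Responsive Structures at Small Strain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actuators made of a responsive material, a structural material and void are often designed with linearized elasticity because the actuation strain is small. We study them in finite elasticity, in two and three dimensions, as this strain tends to zero and the design is allowed to depend on it. The response of a design is its least stored energy as a function of finitely many output strokes and of the spontaneous strain. For materials with Lipschitz stress and designs whose rotations tend to zero in measure, we prove that the limiting responses are exactly the functions $Q-\psi$. Here $Q$ is a quadratic response of the linear theory with the same volume bounds, and $\psi$ is any convex function with $0\le\psi\le Q$. Each such function is realized by injective deformations whose gradients tend uniformly to the identity. In this setting we find all force--stimulus relations against a spring, and a formula for the optimal force in terms of linear quantities. When only the volume of responsive material is constrained, the optimal work on a very soft spring is at least four times the linear optimum. The optimal blocking torque of a cylinder with equal isotropic moduli and axisymmetric spontaneous strain is then at least twice the linear optimum. Throughout, equilibria are almost minimizers of the total energy, and no minimum feature size is imposed.
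\end{abstract}

\section{Introduction}

Active materials can now be printed together with passive ones, so that the internal layout of an actuator has become a design variable. Topology optimization has long been used to choose such layouts~\cite{RF,Sigmund}. Akerson, Bourdin and Bhattacharya~\cite{ABB} posed the problem in linearized elasticity for a responsive material, a structural material and void. They proved that a filtered version has solutions, and they studied the work of actuation, the blocking load and the force exerted on a spring, or workpiece. They closed by raising the question of what geometric nonlinearity would add.

For a fixed regular design it adds nothing as the strain tends to zero~\cite{DNP}. Linearization also commutes with periodic homogenization of non-degenerate materials~\cite{MN}, and it remains valid for voids controlled by surface and curvature energies~\cite{FKZ}. An optimizer, however, is free to adapt the voids to the strain. Computations indicate that nonlinearity matters in the design of thermal actuators~\cite{Sigmund,HSB}. It is also known from lumped models and devices that a nonlinear transmission between an active element and its load can increase the work delivered~\cite{Lutz,LLKM}. These studies do not determine the limits for a continuum in which the active material and the transmission share one domain.

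Much is known about attainable behavior in the linear theory. With unbounded contrast one can realize every positive definite Hooke's law~\cite{MC}, and in three dimensions every nonnegative, objective, lower semicontinuous quadratic energy~\cite{CS}. For a given solid and void, thin sliding walls can soften some modes while preserving the stiffness of others~\cite{MBH,MCE,Chen}. A recent preprint~\cite{Bogdan} identifies the effective tensors of a porous solid as the nonnegative tensors below a laminate bound. In the nonlinear theory, linkages of rigid bars can follow essentially arbitrary paths~\cite{Kempe,Milton}. The first group of results concerns quadratic energies. The second ignores the finite stiffness of the parts, which is what limits an actuator.

Here we keep both the finite stiffness and the exact geometry. We let the actuation strain tend to zero and consider designs whose rotations are small outside a set of vanishing volume. This is the regime in which one expects linear elasticity to apply. Our main result, Theorem~\ref{thm:main}, states that for materials with Lipschitz stress the limiting stored energies are exactly
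\[
F=Q-\psi,\qquad \psi\ \text{convex},\qquad 0\le\psi\le Q,
\]
where $Q$ ranges over the quadratic responses of the linear theory. Thus a design can be neither more energetic nor incrementally stiffer than a linear one, and its energy cannot be negative. There is no other restriction. In particular $F$ need not be convex, and optimization does not commute with linearization.

The main step is Theorem~\ref{thm:mech}. By altering an arbitrarily small volume, we give a body a single internal degree of freedom that carries it along any prescribed curve of stress-free strain fields. The idea of confining a mechanism to thin walls comes from~\cite{MBH}, and the fact that thin filaments act as cables goes back to~\cite{ABP}. To our knowledge, the curved constraints and their synchronization over the whole body are new.

Section~\ref{sec:back} recalls the linear problem. In Section~\ref{sec:finite} we state both theorems and deduce the first from the second, which is proved in Section~\ref{sec:mech}. Section~\ref{sec:obj} treats the workpiece and blocking load objectives, and Section~\ref{sec:ex} compares the linear and nonlinear optima in two examples. Section~\ref{sec:con} discusses what remains open.

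\section{Background: The linear response} \label{sec:back}

Let $\Omega\subset\R^n$, $n=2,3$, be a bounded Lipschitz domain of volume $V$. It is fixed to a wall $\Omega_w$. By this we mean a nonempty bounded Lipschitz open set, disjoint from $\Omega$, such that the interior of $\overline{\Omega\cup\Omega_w}$ is a Lipschitz domain. Domains are connected. Put $\partial_u\Omega=\partial\Omega\cap\partial\Omega_w$ and
\[
\mathcal U:=\{u\in H^1(\Omega;\R^n): u=0\text{ on }\partial_u\Omega\}.
\]
Given loading profiles $f_1,\dots,f_m\in L^2(\partial\Omega;\R^n)$, the \emph{strokes} of $u$ are
\[
d_i(u):=-\int_{\partial\Omega}f_i\cdot u\,ds .
\]
We assume that these functionals are linearly independent on $\mathcal U$.

A \emph{design} is a pair $\Phi=(\chi_s,\chi_r)$ of characteristic functions of disjoint measurable subsets of $\Omega$, occupied by the structural and the responsive material. Their union is the \emph{solid}, and the rest is void. The materials have positive definite Hooke's laws $\C_s,\C_r$, possibly anisotropic and independent of the stimulus. The stimulus produces a spontaneous strain $\eps^*$ in the responsive material. We treat $\eps^*$ itself as the variable, which covers every law $\eps^*(S)$ at once, and write
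\[
\zeta=(d,\eps^*)\in X:=\R^m\times\R^{n\times n}_{\rm sym}.
\]

As in~\cite{ABB}, the linear theory gives the void a residual stiffness. For $\vartheta\in[0,1]$ let $\C_\vartheta=\chi_r\C_r+\chi_s\C_s+\vartheta(1-\chi_s-\chi_r)\C_s$ and
\begin{equation}\label{eq:Q}
Q(\Phi,\vartheta;\zeta):=\inf_{u\in\mathcal U,\ d(u)=d}\ \frac12\int_\Omega \C_\vartheta\big(\eps(u)-\chi_r\eps^*\big)\cdot\big(\eps(u)-\chi_r\eps^*\big)\,dx ,
\end{equation}
where $\eps(u)$ is the linearized strain. This is a nonnegative quadratic form in $\zeta$, bounded uniformly in $\Phi$ and $\vartheta$. The choice $\vartheta=1$ fills the voids with structural material.

Fix volume bounds $0<\bar V_r\le \bar V_0\le V$. A sequence of designs $\Phi_j$ is \emph{admissible} if
\[
\limsup_j\int_\Omega\chi_{r,j}\,dx\le\bar V_r,\qquad \limsup_j\int_\Omega(\chi_{s,j}+\chi_{r,j})\,dx\le \bar V_0 .
\]
We denote by $\mathcal L$ the set of all limits of $Q(\Phi_j,\vartheta_j;\cdot)$ with $\Phi_j$ admissible and $0<\vartheta_j\to0$. It consists of everything that the unfiltered linear theory can achieve. A diagonal argument shows that it is a compact set of quadratic forms.

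\section{Responsive structures in finite elasticity}\label{sec:finite}

\subsection{Responsive material}

The two materials have Borel stored energies $W_s,W_r:\R^{n\times n}\to[0,\infty]$. We always assume the following, for $i=s,r$.
\begin{itemize}
\item[(W1)] $W_i$ is frame-indifferent, $W_i(I)=0$, and $W_i\ge c\dist^2(\cdot,SO(n))$ with $c>0$. It is $C^2$ near $I$, with $D^2W_i(I)=\C_i$.
\end{itemize}
The necessity part of the main theorem also uses a Lipschitz condition on the stress.
\begin{itemize}
\item[(W2)] $W_i$ is $C^1$ on $\R^{n\times n}$, and $DW_i$ is globally Lipschitz.
\end{itemize}
Let $\gamma>0$ be the scale of the actuation, so that the spontaneous stretch is $I+\gamma\eps^*$. We write the deformation as $y=x+\gamma u$ with $u\in\mathcal U$. The scaled energy is
\[
\mathcal E_\gamma(\Phi,u,\eps^*):=\frac1{\gamma^2}\int_\Omega\Big[\chi_sW_s(\nabla y)+\chi_rW_r\big(\nabla y\,(I+\gamma\eps^*)^{-1}\big)\Big]dx .
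\]
The voids now have no stiffness. If $\eps^*$ and $\mathcal E_\gamma$ are bounded, then
\begin{equation}\label{eq:dist}
\int_{\rm solid}\dist^2(\nabla y,SO(n))\,dx\le C\gamma^2 .
\end{equation}

We use three standard facts.
\begin{itemize}
\item[(F1)] On a bounded Lipschitz domain, each $y\in H^1$ satisfies $\norm{y-r}_{H^1}\le C\norm{\dist(\nabla y,SO(n))}_{L^2}$ for some $r(x)=Rx+c$ with $R\in SO(n)$. The constant is uniform over uniformly bi-Lipschitz images of the domain~\cite{FJM}.
\item[(F2)] For bounded $\eps^*$ and uniformly Lipschitz $u$, the energy $\mathcal E_\gamma$ differs from the energy in~\eqref{eq:Q} with $\vartheta=0$ by $o(1)$, uniformly in the design.
\item[(F3)] Let the design be fixed on an open set, let $u_\gamma\rightharpoonup u$ in $H^1$ there, and let $\eps^*_\gamma\to\eps^*$. Then the linearized energy of $u$ on this set is at most the lower limit of the scaled energies.
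\end{itemize}
Fact (F2) is Taylor's formula. Fact (F3) follows from Taylor's formula on $\{|\nabla u_\gamma|\le\gamma^{-1/2}\}$ and convexity, as in~\cite{DNP}.

\subsection{Attainable responses}

The \emph{response} of a design is
\begin{equation}\label{eq:F}
F_\gamma(\Phi;\zeta):=\inf\{\mathcal E_\gamma(\Phi,u,\eps^*): u\in\mathcal U,\ d(u)=d\}.
\end{equation}
Let $\gamma_j\to0$. We say that designs $\Phi_j$ have \emph{small rotations} if the following holds. Whenever $\zeta_j$ is bounded and $u_j$ attains $F_{\gamma_j}(\Phi_j;\zeta_j)$ up to $o(1)$, we have $\gamma_j\nabla u_j\to0$ in measure on the solid.

\begin{theorem}\label{thm:main}
Assume {\rm(W1)}, and let $\gamma_j\to0$.
\begin{itemize}
\item[(a)] Let $Q\in\mathcal L$, and let $\psi:X\to\R$ be convex with $0\le\psi\le Q$. There is an admissible sequence of designs with small rotations such that
\[
F_{\gamma_j}(\Phi_j;\cdot)\to Q-\psi\quad\text{locally uniformly on }X .
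\]
For suitable $\delta_j\to0$, the limit is unchanged if $\gamma_ju$ is required to be $\delta_j$-Lipschitz in~\eqref{eq:F}. In particular it is unchanged if deformations are required to be injective.
\item[(b)] Assume also {\rm(W2)}. Every admissible sequence with small rotations has a subsequence whose responses converge locally uniformly to a function $Q-\psi$ of this form.
\end{itemize}
\end{theorem}

Part (a) rests on the following construction. Let $\Phi$ have no voids, and put $\C=\chi_s\C_s+\chi_r\C_r$. Let $t\mapsto\eta_t$, $t\in[0,1]$, be a continuous path in $L^2(\Omega;\R^{n\times n}_{\rm sym})$ with $\eta_0=0$. Define
\[
J(u,t,\eps^*):=\frac12\int_\Omega\C\big(\eps(u)-\eta_t-\chi_r\eps^*\big)\cdot\big(\eps(u)-\eta_t-\chi_r\eps^*\big)\,dx .
\]

\begin{theorem}\label{thm:mech}
Assume {\rm(W1)}, and let $M,\delta>0$. For every small $\gamma$ there is a design $\Phi_\gamma$, equal to $\Phi$ outside a compact subset of $\Omega$ of volume at most $\delta$, with the following properties for all $|\eps^*|\le M$.
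\begin{itemize}
\item[(i)] If $\mathcal E_\gamma(\Phi_\gamma,u,\eps^*)\le M$, there are $\bar u\in\mathcal U$ and $t\in[0,1]$ with
\[
\norm{u-\bar u}_{L^2(\partial\Omega)}\le\delta,\qquad J(\bar u,t,\eps^*)\le\mathcal E_\gamma(\Phi_\gamma,u,\eps^*)+\delta .
\]
Moreover $\gamma|\nabla u|\le\delta$ on the solid, outside a set of volume $\delta$.
\item[(ii)] There are fields $\omega_t$, vanishing near $\partial\Omega$, such that $\gamma\omega_t$ is $\delta$-Lipschitz and
\[
|\mathcal E_\gamma(\Phi_\gamma,\bar u+\omega_t,\eps^*)-J(\bar u,t,\eps^*)|\le\delta
\]
for all $t$ and all $M$-Lipschitz $\bar u\in\mathcal U$. On the solid, $\omega_0=0$ and $t\mapsto\omega_t$ is continuous in $W^{1,\infty}$.
\end{itemize}
\end{theorem}

\subsection{Proof of the characterization}

Besides Theorem~\ref{thm:mech} we need two lemmas. The first provides Lipschitz trial fields uniformly in the design, by the truncation method of~\cite{AF}. The second is a form of Asplund's relation between distance functions and convex functions~\cite{Asplund}.

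\begin{lemma}\label{lem:trial}
Let $\vartheta\in(0,1]$ and $\delta>0$. There is $L$ such that every design $\Phi$ admits a linear map $\zeta\mapsto v_\zeta\in\mathcal U$ with these properties: $v_\zeta$ is $L|\zeta|$-Lipschitz, $d(v_\zeta)=d$, and the energy of $v_\zeta$ in~\eqref{eq:Q} is at most $Q(\Phi,\vartheta;\zeta)+\delta|\zeta|^2$.
\end{lemma}

\begin{proof}
The minimizer in~\eqref{eq:Q} is linear in $\zeta$. Collect the minimizers for a basis of $X$ into one vector-valued function $u$. Extend it by zero to $\Omega_w$, and then to $H^1(\R^n)$. Its norm is bounded independently of $\Phi$. Let $B_\lambda$ be the set where the maximal function of $|\nabla u|$ exceeds $\lambda$. Since $\int_0^\infty\lambda|B_\lambda|\,d\lambda\le C$, for each $L_0>1$ there is $\lambda\in[L_0,L_0^2]$ with
\[
\lambda^2|B_\lambda|\le C/\log L_0 .
\]
Up to a null set, $u$ is $C\lambda$-Lipschitz outside $B_\lambda$. If $x\in\Omega\setminus B_\lambda$ and $x'\in\Omega_w$, then $u$ vanishes on a fixed fraction of the ball $B(x,2|x-x'|)$, and Poincar\'e's inequality gives $|u(x)|\le C\lambda|x-x'|$. Hence the restriction of $u$ to $(\Omega\setminus B_\lambda)\cup\Omega_w$ has a $C\lambda$-Lipschitz extension $v$.

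Linear combinations of the components of $v$ have energy at most $Q+C|\zeta|^2/\log L_0$. The difference $v-u$ is bounded in $H^1(\Omega)$ and vanishes outside $B_\lambda$. As $L_0\to\infty$ it therefore tends to zero in $L^2(\Omega)$ and in $L^2(\partial\Omega)$, uniformly in $\Phi$. So the error in the strokes is small. The same truncation shows that Lipschitz fields are dense in $\mathcal U$. We can thus remove this error with $m$ fixed Lipschitz fields whose strokes form a basis of $\R^m$.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $Q(\zeta)=\frac12|A\zeta|^2$, where $A$ is a linear map into a Euclidean space $E$ and is not onto. A function $F$ equals $Q-\psi$, with $\psi$ convex and $0\le\psi\le Q$, if and only if
\[
F(\zeta)=\tfrac12\dist^2(A\zeta,\mathcal P)
\]
for a closed set $\mathcal P\subset E$ containing $0$. This set can be chosen path connected.
\end{lemma}

\begin{proof}
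Put $l_p(\zeta)=A\zeta\cdot p-\frac12|p|^2$, so that $\frac12|A\zeta-p|^2=Q-l_p$. Given $\mathcal P$, take $\psi=\sup_{p\in\mathcal P}l_p$.

Conversely, fix a unit vector $e$ normal to the range of $A$. An affine function $l\le Q$ has the form $A\zeta\cdot p'-q$, with a unique $p'$ in the range of $A$ and $2q\ge|p'|^2$. Thus $l=l_p$ for $p=p'+(2q-|p'|^2)^{1/2}e$, and $p$ depends continuously on $l$. The affine minorants of $\psi$ form a closed convex set containing $0$, and their supremum is $\psi$. Let $\mathcal P$ be the set of the corresponding points $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\vartheta,\delta>0$. Write $F_j=F_{\gamma_j}(\Phi_j;\cdot)$ and $Q_j=Q(\Phi_j,\vartheta;\cdot)$, and let $v_\zeta$ be the fields of Lemma~\ref{lem:trial} for $\Phi_j$. Using them in (F2), for arbitrary $\delta$, gives
\begin{equation}\label{eq:below}
0\le F_j\le Q_j+o(1)\quad\text{locally uniformly.}
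\end{equation}
This step uses neither (W2) nor small rotations.

Let $\zeta_j$ be bounded, let $u_j$ attain $F_j(\zeta_j)$ up to $o(1)$, and put $G=I+\gamma_j\nabla u_j$. For $\zeta'=(d',\eps')$ in a bounded set, add $v_{\zeta'}$ to $u_j$ and $\eps'$ to $\eps_j^*$. The argument $G_0$ of the stored energy changes by $\gamma_jB+\gamma_j^2B'$, where
\[
B=\nabla v_{\zeta'}-\chi_rG\eps',\qquad |B|+|B'|\le C(1+|G|).
\]
We expand the scaled energy about $G_0$, with all integrals over the solid. The term $\gamma_j^{-1}\int DW(G_0)\cdot B$ is linear in $\zeta'$, and we call it $p_j\cdot\zeta'$. The term $\int DW(G_0)\cdot B'$ tends to zero by~\eqref{eq:dist}, because $|DW|\le C\dist(\cdot,SO(n))$.

It remains to estimate the Taylor remainder. By small rotations, $G\to I$ uniformly outside sets of vanishing measure. Outside these sets the scaled remainder is
\[
\tfrac12\C_0(\eps(v_{\zeta'})-\chi_r\eps')\cdot(\eps(v_{\zeta'})-\chi_r\eps')+o(1).
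\]
On them it is at most $C(1+|G|^2)$ by (W2), and its integral tends to zero by~\eqref{eq:dist}. Therefore
\begin{equation}\label{eq:semi}
F_j(\zeta_j+\zeta')\le F_j(\zeta_j)+p_j\cdot\zeta'+Q_j(\zeta')+\delta|\zeta'|^2+o(1),
\end{equation}
uniformly for bounded $\zeta'$.

By~\eqref{eq:below} and~\eqref{eq:semi}, $p_j$ is bounded. It follows that $F_j(\zeta_j)-F_j(\tilde\zeta_j)\to0$ for any bounded sequences with $\zeta_j-\tilde\zeta_j\to0$. By the Arzel\`a--Ascoli argument, a subsequence of $F_j$ converges locally uniformly to some $F$. Along a further subsequence, $Q_j\to Q^\vartheta$. Inequality~\eqref{eq:semi} shows that $F-Q^\vartheta-\delta|\cdot|^2$ is touched from above by an affine function at each point, so it is concave. Since $\delta$ is arbitrary, $Q^\vartheta-F$ is convex, and $0\le F\le Q^\vartheta$. These properties pass to a limit point $Q$ of $Q^\vartheta$ as $\vartheta\to0$. A diagonal argument gives $Q\in\mathcal L$.
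\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1: Removing the residual stiffness.} Let $Q=\lim Q(\Phi_i,\vartheta_i;\cdot)$. For fixed $\vartheta_i>0$, the form~\eqref{eq:Q} is continuous under $L^1$ convergence of the design. We may thus assume that the void of $\Phi_i$ consists of finitely many disjoint closed cubes in $\Omega$.

Line each cube with a shell of structural material of relative thickness $\theta$. By Korn's inequality and scaling, a displacement on the shell extends to the cube with
\[
\int_{\rm cube}\C_s\eps(u)\cdot\eps(u)\,dx\le C_\theta\int_{\rm shell}\C_s\eps(u)\cdot\eps(u)\,dx .
\]
Let $\theta_i\to0$ so slowly that $\vartheta_iC_{\theta_i}\le1$ for large $i$. The lined designs $\Phi_i'$ are admissible, and $Q_i':=Q(\Phi_i',0;\cdot)\ge Q(\Phi_i,\vartheta_i;\cdot)$. Along a subsequence, $Q'_i\to Q'\ge Q$. We have $Q-\psi=Q'-\psi'$, where $\psi'=Q'-Q+\psi$ is convex and $0\le\psi'\le Q'$.

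Write $Q_i'=\frac12|A_i\cdot|^2$ and $Q'=\frac12|A\cdot|^2$ using nonnegative symmetric square roots, regarded as maps into $E=X\times\R$. Then $A_i\to A$. Lemma~\ref{lem:dist} gives $Q-\psi=\frac12\dist^2(A\,\cdot\,,\mathcal P)$ with $\mathcal P$ path connected. It is therefore enough to approximate $\frac12\dist^2(A_i\,\cdot\,,\mathcal P)$, for fixed $i$, on a fixed ball $|\zeta|\le R$.

\emph{Step 2: Choosing the path.} Let $\Omega'$ be the solid of $\Phi_i'$, which is a Lipschitz domain fixed to the same wall. Give $L^2(\Omega';\R^{n\times n}_{\rm sym})$ the inner product defined by the Hooke's law. Let $\mathcal H$ be the orthogonal complement of $\{\eps(u):u\in\mathcal U,\ d(u)=0\}$. It is infinite dimensional, because it contains $\C^{-1}\sigma$ for every smooth, symmetric, divergence-free $\sigma$ with compact support in $\Omega'$.

The minimizer $u_\zeta$ for $Q_i'(\zeta)$ has elastic strain $\eps(u_\zeta)-\chi_r\eps^*\in\mathcal H$, of norm $|A_i\zeta|$. So there is a linear isometry $\iota:E\to\mathcal H$ that maps $A_i\zeta$ to this strain for every $\zeta$. Choose a path $p_t$ in $\mathcal P$ that starts at $0$ and visits a fine net in a large bounded part of $\mathcal P$. We can arrange that $\min_t\frac12|A_i\zeta-p_t|^2$ is within $\delta$ of $\frac12\dist^2(A_i\zeta,\mathcal P)$ for $|\zeta|\le R$. With $\eta_t=\iota p_t$, orthogonality gives
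\begin{equation}\label{eq:pyth}
J(u,t,\eps^*)=\tfrac12|A_i\zeta-p_t|^2+\tfrac12\norm{\eps(u-u_\zeta)}^2,\qquad \zeta=(d(u),\eps^*).
\end{equation}

\emph{Step 3: Conclusion.} Take the fields $v_\zeta$ of Lemma~\ref{lem:trial} on $\Omega'$. For $u=v_\zeta$ the last term in~\eqref{eq:pyth} is at most $\delta R^2$. Apply Theorem~\ref{thm:mech} on $\Omega'$ with $M$ large. Part (ii), with $\bar u=v_\zeta$, bounds the response from above by $\frac12\dist^2(A_i\zeta,\mathcal P)+C_R\delta$. Part (i) and~\eqref{eq:pyth} give the matching lower bound, since $|d(\bar u)-d(u)|\le C\delta$. The trial fields $\gamma(v_\zeta+\omega_t)$ are $(\delta+\gamma M)$-Lipschitz. They extend over the cubic holes with the same constant by Kirszbraun's theorem. A diagonal sequence with $i,R,M\to\infty$ and $\delta\to0$ has the required limit, and it has small rotations by (i).
\end{proof}

\section{Construction of the mechanism}\label{sec:mech}

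We prove Theorem~\ref{thm:mech} in three stages. We first cut the body along thin walls of small bricks, which can slide in only one collective way. We then bend the sliding paths slightly, so that a long slide imposes $\eta_t$ in the manner of a cam. Finally, we enforce the bent paths with elastic struts.

A uniformly small change of $\eta_t$ in $L^2$ changes $\sqrt J$ by a uniformly small amount. We may therefore make the following assumptions. There is a connected union $D\subset\Omega$ of finitely many closed cubes of the grid $H\mathbb Z^n$, with Lipschitz boundary. The field $\eta_t$ is smooth in $t$, constant on each of these cubes, and zero outside $D$. (To obtain such a $D$, add one layer of cubes to a connected union of cubes of side $4H$.)

\subsection{Sliding walls}

Let $\Sigma$ be the union of the faces of the cubes of $D$. Let $N$ be a large integer and $h=H/N^2$. The \emph{bricks} are the cubes of side $h$ centered at the points of $\Sigma\cap h\mathbb Z^n$. The components of the rest of $\Omega$ are the \emph{blocks}. Locally the blocks are translates of the components of $\Omega\setminus\Sigma$, so their Korn and extension constants are uniform in $N$. Bricks and blocks together are called \emph{pieces}. The faces of the bricks are the \emph{interfaces}. We orient each interface and write $[u]=u^+-u^-$ for the jump across it.

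Divide each face in $\Sigma$ into squares of side $H/N$ (segments if $n=2$). Color them black and white as a checkerboard, except that all squares touching the boundary of the face are white. A brick is black if its center is in the relative interior of a black square, and white otherwise. Fix linearly independent vectors $a_0,a_1$ such that none of $a_0$, $a_1$, $a_0-a_1$ is parallel to a coordinate axis. Define
\[
\mu=\begin{cases}a_0&\text{on white bricks,}\\ a_1&\text{on black bricks,}\\ 0&\text{on blocks,}\end{cases}
\qquad
v_t=\begin{cases}-\eta_t\,(x-x_*)&\text{on a block inside $D$ with center $x_*$,}\\ 0&\text{on all other pieces.}\end{cases}
\]
Between bricks of the same color, $[\mu]=[v_t]=0$. On every other interface, $[\mu]$ is a constant vector that is not normal to the interface.

Let $\mathcal V$ be the space of fields that are $H^1$ on each piece and vanish on $\partial_u\Omega$. The energy of such a field is the sum over the pieces of the linearized energy of $\Phi$. The \emph{sliding condition} with parameter $t$ is
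\begin{equation}\label{eq:slide}
[u-v_t](x)\in\R[\mu]\quad\text{a.e.\ on every interface.}
\end{equation}

In Lemmas~\ref{lem:wall}, \ref{lem:cam} and~\ref{lem:lower} we consider sequences with bounded energies and convergent spontaneous strains. We say that such a sequence \emph{reduces to} $\bar u$ if, along a subsequence, it converges to $\bar u$ in $L^2(\partial\Omega)$ and the energy of $\bar u$ is at most the lower limit of the energies.

\begin{lemma}\label{lem:wall}
Let $N\to\infty$, and let $u_N\in\mathcal V$ satisfy~\eqref{eq:slide} with parameters $t_N\to t$. Then $u_N$ reduces to some $\bar u\in\mathcal U$, with energy $J(\bar u,t,\eps^*)$.
\end{lemma}

\begin{proof}
Put $\tilde u_N=u_N-v_{t_N}$. Its piecewise strain is bounded in $L^2$. Fix a face in $\Sigma$ with normal $\nu$, a color $i\in\{0,1\}$, and a unit vector $b\perp a_i$ with $b\cdot\nu>0$. For $x$ on the face put $x^\pm=x\pm hb/(2b\cdot\nu)$. Let $\Sigma_N$ be the set of points that lie in a square of color $i$, at distance more than $C_bh$ from its boundary. For suitable $C_b$ and $x\in\Sigma_N$, the segment from $x^-$ to $x^+$ joins two blocks through bricks of color $i$ only.

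By~\eqref{eq:slide}, $b\cdot\tilde u_N$ has no jumps along almost every such segment. Its derivative there is $b\cdot\eps(\tilde u_N)b$. With traces taken from the blocks, we obtain
\begin{equation}\label{eq:fibre}
\int_{\Sigma_N}\big|b\cdot\big(\tilde u_N(x^+)-\tilde u_N(x^-)\big)\big|^2ds\le Ch .
\end{equation}

Suppose first that $\tilde u_N$ is bounded in $H^1$ of the blocks. Extend it from each block and pass to a weak limit $\bar u$ on $\Omega\setminus\Sigma$. The shifted traces converge strongly in $L^2$, and the characteristic function of $\Sigma_N$ converges weakly-$*$ to $1/2$. So~\eqref{eq:fibre} gives $b\cdot[\bar u]=0$ on the face. The permitted vectors $b$ span $a_0^\perp+a_1^\perp=\R^n$. Thus $\bar u$ has no jumps, and $\bar u\in\mathcal U$. Since $\eps(u_N)\rightharpoonup\eps(\bar u)-\eta_t$ locally in $\Omega\setminus\Sigma$, the energy inequality follows.

If $\tilde u_N$ were unbounded, we could divide it by its norm on the blocks and repeat the argument. By Korn's inequality on the blocks, the limit would be a nonzero element of $\mathcal U$ with zero strain. This is impossible.
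\end{proof}

\subsection{Synchronized cams}

Fix a large $N$. For large $K$ define
\[
w_t=v_t+Kt\mu,\qquad Z_K(x)=\{[w_t](x):0\le t\le1\}.
\]
The set $Z_K(x)$ is either $\{0\}$ or a long, nearly straight curve that starts at $0$. We shall impose the local constraint
\begin{equation}\label{eq:cam}
\dist\big([u](x),Z_K(x)\big)\le 3/K\quad\text{a.e.\ on every interface.}
\end{equation}
It allows a different parameter $t$ at each point. The next lemma shows that bounded energy forces these parameters to agree.

\begin{lemma}\label{lem:cam}
Let $K\to\infty$, and let $u_K\in\mathcal V$ satisfy~\eqref{eq:cam}. Then $u_K$ reduces to some $\bar u\in\mathcal V$ that satisfies~\eqref{eq:slide} for a single $t\in[0,1]$.
\end{lemma}

\begin{proof}
On each interface let $\Pi$ be the orthogonal projection onto $[\mu]^\perp$. We claim that if $u\in\mathcal V$ has zero strain and $\Pi[u]=0$ on all interfaces, then $u\in\R\mu$.

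On an interface, $[u]=Tx+c$ with $T$ skew. For tangent vectors $s$ we have $Ts=\lambda(s)[\mu]$ with $\lambda$ linear, and hence $\lambda(s)\,s\cdot[\mu]=0$. As $[\mu]$ is zero or not normal, $T$ vanishes on the tangent hyperplane. Being skew, $T=0$. So all pieces have the same gradient, which is zero by the boundary condition.

The two blocks beside a face in $\Sigma$ share a black neighbor and a white neighbor. Their values of $u$ therefore differ by an element of $\R a_0\cap\R a_1=\{0\}$. Thus $u=0$ on all blocks, and $u=\lambda_B\mu$ on each brick $B$ that shares a face with a block. Every other brick is white and is joined to such a brick by a chain of white bricks, so the same holds for it. Adjacent bricks have the same $\lambda_B$. This is clear for equal colors, and for different colors $\lambda a_0-\lambda'a_1\in\R(a_0-a_1)$ implies $\lambda=\lambda'$. Since $\Sigma$ is connected, the claim follows.

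Korn's inequality and compactness now give
\[
\inf_{\lambda\in\R}\norm{u-\lambda\mu}_{\mathcal V}\le C\big(\norm{\eps(u)}_{L^2}+\norm{\Pi[u]}_{L^2(\text{interfaces})}\big).
\]
By~\eqref{eq:cam} there is a measurable function $t_K(x)\in[0,1]$ such that
\begin{equation}\label{eq:tK}
[u_K](x)=Kt_K(x)[\mu]+[v_{t_K(x)}](x)+O(1/K).
\end{equation}
So $\Pi[u_K]$ is bounded, and $u_K=\lambda_K\mu+\bar u_K$ with $\bar u_K$ bounded in $\mathcal V$. On each interface with $[\mu]\ne0$, equation~\eqref{eq:tK} shows that $Kt_K-\lambda_K$ is bounded in $L^2$. Along a subsequence, $\lambda_K/K\to t$ and $t_K\to t$ in $L^2$ on all these interfaces. Let $\bar u$ be a weak limit of $\bar u_K$. Applying $\Pi$ to~\eqref{eq:tK} gives~\eqref{eq:slide} in the limit. Finally, $\mu$ has no strain and vanishes near $\partial\Omega$, so $u_K$ reduces to $\bar u$.
\end{proof}

\subsection{Elastic struts}

Fix a large $K$, and put
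\[
\rho=K^{3/2},\qquad \Lambda=\gamma\rho,\qquad \tau=\gamma^{1/n}.
\]
Each strut will keep the jump outside one ball of radius about $\rho$. The radius is much greater than the length of $Z_K(x)$, which is of order $K$, so the struts rotate little. It is much smaller than the radius of curvature of $Z_K(x)$, which is at least of order $K^2$, so such balls can touch the curve from every side. In this subsection constants $C$ are independent of $K$ and $\gamma$, while those in $O(\cdot)$ may depend on $K$.

Open a gap of width $6\Lambda$ along each interface. To do so, move each face of a brick inward, by $6\Lambda$ if it borders a block and by $3\Lambda$ if it borders a brick. Cover each gap by a square array of cubic \emph{cells} of side $6\Lambda$, leaving a margin between $20\Lambda$ and $30\Lambda$ along the edges of the interface. Let $\mathcal B$ be a finite set of unit vectors that is $1/(K\rho)$-dense in the sphere. Assign its elements to the cells periodically. Each cell receives a strut of structural material, and the rest of the gaps is void. This defines $\Phi_\gamma$, once we have described the strut.

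\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.6]
\draw[line width=4pt] (0.5,0)--(0.25,0)--(0.25,0.55);
\draw[line width=4pt] (-0.5,0)--(-0.25,0)--(-0.25,-0.55);
\draw[line width=4pt,gray] (0.625,0)--(0.75,0)--(0.75,-0.25)--(0,-0.25)--(0,0.25)--(-0.75,0.25)--(-0.75,0)--(-0.625,0);
\draw (0.5,0) to[bend left=30] (0.625,0);
\draw (-0.5,0) to[bend left=30] (-0.625,0);
\node at (0.47,0.11) {$p^+$};
\node at (0.68,0.11) {$q^+$};
\node at (-0.45,-0.11) {$p^-$};
\node at (-0.66,-0.11) {$q^-$};
\end{tikzpicture}
\caption{A strut: two posts (black), a yoke (gray) and two thin cables. Pushing $p^-$ and $p^+$ together pulls the cables taut.}
\label{fig:strut}
\end{figure}

\paragraph{Posts and yoke.} Consider a cell with direction $b\in\mathcal B$. Use scaled coordinates in which it is $(-3,3)^n$, with $e_2$ pointing to the $+$ side of the interface. In the $(e_1,e_2)$-plane take the polygonal lines
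\[
(\tfrac12,0)\to(\tfrac14,0)\to(\tfrac14,3),\qquad
(\tfrac58,0)\to(\tfrac34,0)\to(\tfrac34,-\tfrac14)\to(0,-\tfrac14)\to(0,0),
\]
together with their images under $x\mapsto-x$; see Figure~\ref{fig:strut}. Thicken them to square section of width $1/16$, cut flat at the free ends. The first line and its image give two \emph{posts}, attached to the two pieces. The second line and its image form one S-shaped \emph{yoke}.

Now apply a twist $x\mapsto\exp(\phi(|x|)T_b)x$. Here $T_b$ is skew, $|T_b|\le C$ and $\exp(T_b)e_1=b$. The fixed smooth function $\phi$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. These maps are uniformly bi-Lipschitz. The posts now end at $p^\pm=\pm b/2$, and the yoke ends at $q^\pm=\pm5b/8$.

\paragraph{Cables.} Let $x_c$ be the projection of the center of the cell onto the interface. We join $p^\pm$ to $q^\pm$ by cables of radius $\tau$ and length $\ell$, where
\begin{equation}\label{eq:ell}
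\rho\big(\tfrac54-2\ell\big)=\min_{z\in Z_K(x_c)}|\rho b+z|-\frac1K .
\end{equation}
Note that $\frac18<\ell\le\frac18+CK^{-1/2}$. We define the reference shape and the deformed shapes together.

For a unit vector $e$ near $b$, let $R(e)$ be the rotation of the plane of $b$ and $e$ that takes $b$ to $e$. Given $z\in Z_K(x_c)$, translate the posts by $\pm z/(2\rho)$. Rotate the yoke by $R(\tilde b)$, where $\tilde b$ is the direction of $b+z/\rho$. The new points $\tilde p^+,\tilde q^+$ satisfy $\tilde q^+-\tilde p^+=l\tilde b$. By~\eqref{eq:ell},
\[
\frac1{2K\rho}\le\ell-l\le CK^{-1/2}.
\]
Fix a smooth function $\beta_0$ supported in $[0,1)$ with $\beta_0(s)=s$ near $0$. Fix also a nonzero smooth function $\beta_1$ supported in $(\frac13,\frac23)$, and a unit vector $b'\perp b$. Consider the curve
\[
s\mapsto\tilde p^++l\big(s\tilde b+\sigma\beta_0(s/\sigma)(b-\tilde b)\big)+\lambda\beta_1(s)R(\tilde b)b',\qquad 0\le s\le1 .
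\]
It leaves $\tilde p^+$ in the direction $b$ and reaches $\tilde q^+$ in the direction $\tilde b$. For $\lambda=0$ its length is at most $l(1+C\sigma)$, which is less than $\ell$ for a small $\sigma=\sigma(K)<\frac13$. The length increases strictly with $\lambda>0$. So there is a unique $\lambda>0$ that gives length $\ell$. It depends smoothly on $z$, and $\lambda\le CK^{-1/4}$.

Let $c_z$ be this curve parametrized by arc length. Then $|c_z'-b|\le CK^{-1/4}$, and the higher derivatives of $c_z$ are $O(1)$. Put
\[
Y_z(s,\xi)=c_z(s)+R(c_z'(s))\,\xi,\qquad 0\le s\le\ell,\quad \xi\perp b,\quad|\xi|<\tau .
\]
The cable from $p^+$ to $q^+$ is the image of $Y_0$. The other cable is its image under $x\mapsto-x$.

\begin{lemma}\label{lem:upper}
There are fields $\omega_t$ on the solid of $\Phi_\gamma$, continuous in $t$ in $W^{1,\infty}$, with $\omega_0=0$ and $\omega_t=w_t$ on the pieces. As $\gamma\to0$, the Lipschitz constant of $\gamma\omega_t$ is at most $CK^{-1/4}+o(1)$. The scaled energy of $\bar u+\omega_t$ in the struts tends to zero, uniformly in $t$ and in $M$-Lipschitz $\bar u$.
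\end{lemma}

\begin{proof}
In each cell take $z=[w_t](x_c)$, and move the posts and the yoke as above. Deform the first cable by $Y_z\circ Y_0^{-1}$, and the second by symmetry. These maps agree on the end discs of the cables. In a cable the deformation gradient is
\[
R(c_z')R(c_0')^T+O(\tau).
\]
Return to the original coordinates, and translate the whole strut by $\gamma(w_t^+(x_c)+w_t^-(x_c))/2$. The posts are then translated by $\gamma w_t^\pm(x_c)$. To match the pieces, add $\gamma(w_t^\pm(x)-w_t^\pm(x_c))$ times a cutoff near the foot of each post, with $w_t^\pm$ extended affinely. This correction has gradient $O(\gamma)$. Call the resulting displacement $\gamma\omega_t$.

The struts have total volume $O(\gamma)$, and the cables have total volume $O(\gamma\tau^{n-1})$. The deformation gradient of $\bar u+\omega_t$ is within $O(\tau)$ of $SO(n)$ in the cables, and within $O(\gamma)$ in the rest of the struts. By (W1) the scaled energy of the struts is
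\[
\gamma^{-2}\,O(\gamma\tau^{n+1}+\gamma^3)=O(\gamma^{1/n}).
\]

On the whole solid, $|\gamma\omega_t|\le CK^{-1/4}\Lambda$ and $|\gamma\nabla\omega_t|\le CK^{-1/4}+o(1)$. Two points of the solid at distance less than $\Lambda/C$ are joined in the solid by a path of comparable length. We use the gradient bound for such pairs, and the bound on $|\gamma\omega_t|$ for all other pairs. This gives the Lipschitz estimate.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\gamma\to0$, and let $\mathcal E_\gamma(\Phi_\gamma,u_\gamma,\eps^*_\gamma)$ be bounded. Then $u_\gamma$ reduces to some $\bar u\in\mathcal V$ that satisfies~\eqref{eq:cam}. Moreover $\gamma\nabla u_\gamma\to0$ in measure on the solid.
\end{lemma}

\begin{proof}
\emph{Step 1: One strut.} Let $y=x+\gamma u_\gamma$. In a cell, rescale both the reference and the deformed positions. Attach to each post its \emph{base}, the translate of the cell by $\pm6e_2$, which lies in the adjoining piece. Let $\Delta^2$ be the integral of $\dist^2(\nabla y,SO(n))$ over the scaled strut and its bases. There are of order $\gamma^{1-n}$ cells, each of volume of order $\gamma^n$. So by~\eqref{eq:dist} the average of $\Delta^2$ over the cells is $O(\gamma)$.

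By (F1), $y$ is within $C\Delta$ in $H^1$ of rigid motions $r^\pm$ on the posts with their bases, and of a rigid motion $r^0$ on the yoke. By the trace and Cauchy--Schwarz inequalities, the means of $y$ over the end discs of the cables differ from $r^\pm(p^\pm)$ and $r^0(q^\pm)$ by $O(\tau^{(1-n)/2}\Delta)$.

The operator norm of $\nabla y$ is at most $1+\dist(\nabla y,SO(n))$. Integrate along the fibers $s\mapsto Y_0(s,\xi)$, which have length $\ell+O(\tau)$, and average over $\xi$. The means over the two ends of a cable are then at distance at most $\ell+O(\tau+\tau^{(1-n)/2}\Delta)$. Since $|r^0(q^+)-r^0(q^-)|=\frac54$, we conclude that
\begin{equation}\label{eq:annulus}
\Big|\,|r^+(p^+)-r^-(p^-)|-\tfrac54\Big|\le2\ell+O\big(\tau+\tau^{(1-n)/2}\Delta\big).
\end{equation}
The error tends to zero in mean square over the cells, because $\tau^{1-n}\gamma=\gamma^{1/n}$.

\emph{Step 2: Compactness.} On each piece $P$, shrunk as above, (F1) gives $y=r_P+\gamma g_P$ with $r_P$ rigid and $g_P$ bounded in $H^1$. Extend $g_P$ with bounded norm, and pass to a weakly convergent subsequence. The means $\bar g_P$ over the bases define a step function on each interface, which we set to zero on the margin. They differ from the means of the trace by $O(\sqrt\gamma)$ in $L^2$. By compactness of the trace operator, this step function converges strongly in $L^2$ to the trace of the weak limit.

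Consider a cell with center $x_0$ between the pieces $P^\pm$. Let $\pi^\pm$ be the points $r^\pm(p^\pm)$ in the original coordinates. The mean of $|\gamma\nabla g_P|^2$ over a base is $O(\gamma)$ on average over the cells. Comparing the two rigid approximations of $y$ on the base, we find
\begin{equation}\label{eq:anchor}
\pi^\pm=r_{P^\pm}(x_0\pm\Lambda b/2)+\gamma\bar g_{P^\pm}+O(\gamma^{3/2})
\end{equation}
in mean square over the cells.

By~\eqref{eq:annulus}, $\pi^+-\pi^-=O(\gamma)$ in mean square. The affine map $r_{P^+}-r_{P^-}$ is therefore $O(\gamma)$ on the interface. Two rotations that agree up to $O(\gamma)$ on a hyperplane agree up to $O(\gamma)$. So $r_{P^+}-r_{P^-}=O(\gamma)$ on $\Omega$. On a block that meets $\partial_u\Omega$ in a set of positive measure, the boundary condition gives in the same way $r_P(x)=x+O(\gamma)$. This estimate propagates to all pieces. Hence $u_\gamma$ is bounded in $H^1$ of every shrunk piece, and a subsequence has a weak limit $\bar u\in\mathcal V$. Fact (F3) gives the energy inequality. Since the struts have volume $O(\gamma)$, the statement on convergence in measure follows too.

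\emph{Step 3: The constraint.} By~\eqref{eq:anchor}, the step function $(\pi^+-\pi^-)/\gamma-\rho b$ converges strongly in $L^2$ to $[\bar u]$. Each $b\in\mathcal B$ occupies a periodic set of cells of fixed positive density. So~\eqref{eq:ell} and~\eqref{eq:annulus} give, for a.e.\ $x$ and all $b\in\mathcal B$,
\begin{equation}\label{eq:balls}
\min_{z\in Z_K(x)}|\rho b+z|-\frac1K\le|\rho b+w|\le\big(\tfrac32+CK^{-1/2}\big)\rho,\qquad w:=[\bar u](x).
\end{equation}
Taking $b$ close to the direction of $w$ shows that $|w|<\rho$.

Suppose that $w\notin Z_K(x)$. Write $z(t)=[w_t](x)$. Let $z_0=z(t_0)$ be a point of $Z_K(x)$ nearest to $w$, and let $e$ be the direction of $z_0-w$. The ray from $z_0$ through $w$ meets the sphere of radius $\rho$ beyond $w$, at a point $o=z_0-\lambda e$ with $\lambda\le2\rho$. We claim that $|z(t)-o|\ge\lambda$ for all $t$.

This is clear if $Z_K(x)=\{0\}$. Otherwise $|z(t)-z_0|\ge K|t-t_0|/C$ and $|z''|\le C$. Minimality of $t_0$ gives $(t-t_0)\,e\cdot z'(t_0)\ge0$, and so $e\cdot(z(t)-z_0)\ge-C(t-t_0)^2$. For large $K$ it follows that
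\[
|z(t)-o|^2=\lambda^2+2\lambda\,e\cdot(z(t)-z_0)+|z(t)-z_0|^2\ge\lambda^2+\big(K^2/C^2-4C\rho\big)(t-t_0)^2\ge\lambda^2 .
\]
Choose $b\in\mathcal B$ with $|\rho b+o|\le1/K$. The first inequality in~\eqref{eq:balls} gives
\[
\lambda-\frac2K\le|w-o|+\frac1K=\lambda-|w-z_0|+\frac1K ,
\]
which is~\eqref{eq:cam}.
\end{proof}

We can now assemble the three stages.

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
Each of Lemmas~\ref{lem:wall}, \ref{lem:cam} and~\ref{lem:lower} has a uniform version. Once its parameter is close enough to the limit, every state with $|\eps^*|\le M$ and energy at most $M+\delta$ is matched by a state of the limiting problem with the same $\eps^*$. The matching state has boundary values within $\delta/3$ in $L^2$, and its energy is larger by at most $\delta/3$. Indeed, a sequence of counterexamples would contradict the lemma, because the energy of a fixed limiting state is continuous in $\eps^*$.

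Choose $N$, then $K$, and then $\gamma$ accordingly. Composing the three matchings proves (i). Its last assertion follows from Lemma~\ref{lem:lower} by the same argument.

For (ii) take the fields of Lemma~\ref{lem:upper}, extended to the voids by Kirszbraun's theorem. On the blocks $\eps(\bar u+w_t)=\eps(\bar u)-\eta_t$. On the bricks $\nabla w_t=0$, and their total volume is at most $Ch$. By (F2), the energy is within $C_Mh+o(1)$ of $J$, with $C_M$ independent of $N$ and $K$. It is enough to require also $C_Mh<\delta/2$ and $CK^{-1/4}<\delta/2$ when choosing $N$ and $K$.
\end{proof}

\section{Objective functions}\label{sec:obj}

\subsection{Workpiece objective}

We now take a single stroke, $m=1$, and the spontaneous strain $S\eps_1^*$ for a stimulus $S\in[0,1]$. A form $Q\in\mathcal L$ restricts to
\[
Q(d,S)=\tfrac12kd^2-g\,dS+US^2 .
\]
Here $k$ is the stiffness, $g$ is the blocking load of the linear theory, and $U$ is the energy stored in the blocked structure. In terms of the compliances of~\cite{ABB}, $k=1/\mathcal C(\Phi,0)$ and $g=1-\mathcal C(\Phi,1)/\mathcal C(\Phi,0)$.

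A workpiece of stiffness $\kappa\in(0,\infty)$ adds $\frac12\kappa d^2$ to the scaled energy. Suppose that the responses converge locally uniformly to $F$. Since they are nonnegative, the limits of strokes of almost minimizers are exactly the minimizers $d$ of $F(d,S)+\frac12\kappa d^2$. We call the numbers $\kappa d$ the \emph{equilibrium forces} of $F$. Define
\[
k_\kappa=\frac{k\kappa}{k+\kappa},\qquad
\alpha_0(Q)=\frac{\kappa g}{k+\kappa},\qquad
\alpha_*(Q)=\sqrt{k_\kappa\Big(2U-\frac{g^2}{k+\kappa}\Big)} .
\]
The force predicted by the linear theory is $\alpha_0S$, so the linear optimum is $\max_{\mathcal L}\alpha_0$.

If $k=0$, Lemma~\ref{lem:dist} shows that $Q-\psi$ does not depend on $d$, and all forces vanish. If $k>0$, put $r=2U-g^2/k$. This is twice the energy that remains in the structure when it actuates freely. Define
\[
\xi_0=\big(\alpha_0/\sqrt{k_\kappa},\ \sqrt r,\ 0\big)\in\R^3,\qquad\text{so that}\qquad\alpha_*=\sqrt{k_\kappa}\,|\xi_0| .
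\]

\begin{theorem}\label{thm:force}
Consider the responses $F=Q-\psi$ of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $k>0$, there is a closed set $\mathcal P\subset\R^3$ containing $0$ such that, for every $S$, the equilibrium forces are
\[
\sqrt{k_\kappa}\,(S\xi_0-p)\cdot e_1,\qquad p\text{ a point of $\mathcal P$ nearest to }S\xi_0 .
\]
Every closed set containing $0$ arises in this way from some $\psi$.
\item[(b)] The supremum of the equilibrium forces at $S=1$, over all these responses, is $\max_{\mathcal L}\alpha_*$. It is approached by responses whose equilibrium force is unique.
\item[(c)] If $\beta S$ is an equilibrium force of $F$ for every $S\in[0,1]$, then $|2\beta-\alpha_0(Q)|\le\alpha_*(Q)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:dist} on the $(d,S)$-plane, with $A(d,S)=(\sqrt k\,d-gS/\sqrt k,\sqrt r\,S,0)$. For a point $p$, the minimum over $d$ of $|A(d,S)-p|^2+\kappa d^2$ is
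\[
\frac{\kappa}{k+\kappa}\Big(\frac{gS}{\sqrt k}+p_1\Big)^2+(\sqrt r\,S-p_2)^2+p_3^2,
\qquad\text{attained at}\qquad
\kappa d=\frac{\kappa\sqrt k}{k+\kappa}\Big(\frac{gS}{\sqrt k}+p_1\Big).
\]
Multiplying the first coordinate of the set by $-\sqrt{\kappa/(k+\kappa)}$ gives the formula. For the converse, undo this scaling. Embed $\R^3$ isometrically in $X\times\R$ so that $A$ becomes the restriction of the square root of $2Q$. Lemma~\ref{lem:dist} then provides $\psi$ on all of $X$.

(b) Since $0\in\mathcal P$, a nearest point satisfies $|\xi_0-p|\le|\xi_0|$. So the force is at most $\alpha_*$. If $\alpha_*>0$, take a spiral $\xi_t$ from $\xi_0$ to $(1-\delta)|\xi_0|e_1$ with strictly decreasing norm. For $\mathcal P=\{\xi_0-\xi_t:0\le t\le1\}$ the nearest point to $\xi_0$ is unique, and the force is $(1-\delta)\alpha_*$.

(c) We may assume that $k>0$. Put $b=\beta/\sqrt{k_\kappa}$, $a=\xi_0\cdot e_1$, and
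\[
G(S)=\dist^2(S\xi_0,\mathcal P)-b^2S^2 .
\]
For each $S$ there is a nearest point $p$ such that $\xi=S\xi_0-p$ has first component $bS$. Hence $0\le G\le|\xi_0|^2S^2$. The function $G$ is Lipschitz, and at its points of differentiability
\[
G'=2\xi\cdot\xi_0-2b^2S\le2(ab-b^2)S+2\sqrt{rG}.
\]
Let $\lambda=\sup_{0<S\le1}\sqrt{G(S)}/S$. Integration gives $\lambda^2\le ab-b^2+\lambda\sqrt r$. Thus $b^2-ab\le r/4$, which is the claim.
\end{proof}

By (a), an objective that depends on the forces at finitely many stimuli reduces to the choice of $Q\in\mathcal L$ and of finitely many points in $\R^3$. By (c), a force that is proportional to the stimulus can gain at most half of the difference between $\alpha_0$ and $\alpha_*$.

\begin{remark}
The gain in {\rm(b)} does not require crossing an energy barrier of the order of the stored energy. Apply the construction to a design without voids, with the spiral as the path. Theorem~\ref{thm:mech}(ii) gives a continuous family of injective deformations that leads from an approximation of the linear equilibrium to the final state. Along it the scaled total energy is uniformly close to the decreasing function $\frac12|\xi_t|^2$.
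\end{remark}

\subsection{Blocking load}

The blocking load is obtained from the workpiece objective as $\kappa\to\infty$. In this limit $\alpha_0\to g$ and $\alpha_*\to\sqrt{2kU}$, uniformly on $\mathcal L$. So the optimal forces tend to
\[
\max_{\mathcal L}\,g\quad\text{in the linear theory},\qquad\qquad\max_{\mathcal L}\sqrt{2kU}\quad\text{for the responses of Theorem~\ref{thm:main}.}
\]
The second objective rewards stiffness and stored energy separately. It does not matter whether the stored energy pushes against the load, because the mechanism can redirect it.

\section{Examples}\label{sec:ex}

In this section $\bar V_0=V$, so only the responsive material is limited. We assume that $\eps^*_1\ne0$. Let $\mathcal L_0\subset\mathcal L$ be the compact set of limits of linear responses of admissible designs without voids. On $\mathcal L_0$ the stiffness $k$ is bounded away from zero.

Filling the voids shows that every $Q\in\mathcal L$ lies below some $\hat Q\in\mathcal L_0$. The difference $\psi=\hat Q-Q$ is convex, and the force of $Q$ is proportional to $S$. So Theorem~\ref{thm:force}(c) bounds the linear theory:
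\begin{equation}\label{eq:lin}
|2\alpha_0(Q)-\alpha_0(\hat Q)|\le\alpha_*(\hat Q).
\end{equation}
Also $\alpha_*(Q)\le\alpha_*(\hat Q)$, because both $k_\kappa$ and the least total energy increase with $Q$. Hence $\max_{\mathcal L}\alpha_*=\max_{\mathcal L_0}\alpha_*$. The nonlinear optimum with voids is therefore given by a linear problem without voids.

Put $\bar r=\max_{\mathcal L_0}r$. This number is positive, because a nonzero constant strain on a small ball, extended by zero, is not a linearized strain field.

\subsection{Work on a soft workpiece}

Let $w_{\rm lin}(\kappa)=\max_{\mathcal L}\alpha_0^2/(2\kappa)$ be the largest energy that the linear theory puts into the spring at $S=1$. Let $w(\kappa)$ be the supremum of $\limsup_j\frac12\kappa\,d(u_j)^2$ in finite elasticity. The supremum is over all $\gamma_j\to0$, all admissible designs and all almost minimizers $u_j$ of the total energy at $S=1$. Here we assume neither small rotations nor (W2).

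\begin{corollary}
Under {\rm(W1)} and with $\bar V_0=V$,
\[
\lim_{\kappa\to0}w(\kappa)=\frac{\bar r}2,\qquad\limsup_{\kappa\to0}w_{\rm lin}(\kappa)\le\frac{\bar r}8 .
\]
\end{corollary}

\begin{proof}
The energy of the spring is at most the total energy. By~\eqref{eq:below} with $\vartheta=1$, this gives
\[
w(\kappa)\le\max_{\mathcal L_0}\Big(U-\frac{g^2}{2(k+\kappa)}\Big)\le\frac{\bar r}2+C\kappa .
\]
Uniformly on $\mathcal L_0$ we have $\alpha_0=O(\kappa)$ and $\alpha_*^2=\kappa r+O(\kappa^2)$. Theorems~\ref{thm:main}(a) and~\ref{thm:force}(b) then give $w(\kappa)\ge\bar r/2-C\kappa$. Inequality~\eqref{eq:lin} gives the bound on $w_{\rm lin}$.
\end{proof}

Thus all of the residual energy of a two-material body can be delivered to a soft spring. The linear theory permits at most one quarter.

\subsection{Torsional actuator}

We take the geometry of the three-dimensional example in~\cite{ABB}. The domain is a circular cylinder clamped at one end. We let $f$ be an axisymmetric azimuthal traction on the other end. We assume that $\C_r=\C_s$ is isotropic and that $\eps_1^*$ is transversely isotropic about the axis. Both spontaneous strains used in that example have this symmetry.

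\begin{corollary}
In this setting $\max_{\mathcal L}\alpha_*\ge2\max_{\mathcal L}\alpha_0$ for every $\kappa$. The optimal blocking load among the responses of Theorem~\ref{thm:main} is $\sqrt{k\bar r}$, where $k$ is the stiffness of the solid cylinder. In the linear theory it is at most $\frac12\sqrt{k\bar r}$.
\end{corollary}

\begin{proof}
All designs without voids have the same stiffness $k$ and the same stress $\sigma$ under the load $f$. Let $P$ be the reflection in a plane containing the axis and a point $x$. It reverses $f$, so $P\sigma(x)P=-\sigma(x)$. It preserves $\eps_1^*$. Hence $\sigma(x)\cdot\eps_1^*=0$. By reciprocity, $g$ is proportional to $\int\chi_r\,\sigma\cdot\eps_1^*\,dx$. So $g=0$ on $\mathcal L_0$, where consequently $\alpha_0=0$ and $\alpha_*=\sqrt{k_\kappa r}$. The claims follow from~\eqref{eq:lin}.
\end{proof}

\section{Conclusions}\label{sec:con}

For materials with Lipschitz stress and designs with small rotations, we have described all small-strain responses of responsive structures with voids in terms of the linear ones. The description covers any finite number of outputs and all spontaneous strains at once. It shows that small strains and small rotations do not justify linearization when the design is free to vary. It also replaces the blocking load $g$ by the objective $\sqrt{2kU}$, which can be evaluated by linear analysis.

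Several questions remain. We have not computed the set $\mathcal L$, which is a problem of linear optimal design. The necessity proof excludes finite rotations of a positive volume, and (W2) excludes energies that blow up under compression. Neither restriction affects the construction or the result on soft workpieces. Our equilibria are almost minimizers, and we have not studied evolution through local minimizers. Finally, the struts shrink with the actuation strain, and their cables are far more highly stressed than the bulk. It would be useful to know how much of the gain survives a minimum feature size or a strength constraint.

\begin{thebibliography}{99}

\bibitem{ABP} E.~Acerbi, G.~Buttazzo, and D.~Percivale. A variational definition of the strain energy for an elastic string. \emph{J. Elasticity}, 25:137--148, 1991.

\bibitem{AF} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Ration. Mech. Anal.}, 86:125--145, 1984.

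\bibitem{ABB} A.~Akerson, B.~Bourdin, and K.~Bhattacharya. Optimal design of responsive structures. arXiv:2107.08895, 2021.

\bibitem{Asplund} E.~Asplund. \v{C}eby\v{s}ev sets in Hilbert space. \emph{Trans. Amer. Math. Soc.}, 144:235--240, 1969.

\bibitem{Bogdan} P.~Bogdan. On fourteen problems in the theory of composites. arXiv:2611.29402, 2026.

\bibitem{CS} M.~Camar-Eddine and P.~Seppecher. Determination of the closure of the set of elasticity functionals. \emph{Arch. Ration. Mech. Anal.}, 170:211--245, 2003.

\bibitem{Chen} C.-T.~Chen. A hinged honeycomb with zero bulk modulus retaining more than four-fifths of its constituent's shear modulus. arXiv:2610.11280, 2026.

\bibitem{DNP} G.~Dal~Maso, M.~Negri, and D.~Percivale. Linearized elasticity as $\Gamma$-limit of finite elasticity. \emph{Set-Valued Anal.}, 10:165--183, 2002.

\bibitem{FKZ} M.~Friedrich, L.~Kreutz, and K.~Zemas. Geometric rigidity in variable domains and derivation of linearized models for elastic materials with free surfaces. arXiv:2107.10808, 2021.

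\bibitem{FJM} G.~Friesecke, R.~D.~James, and S.~M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Comm. Pure Appl. Math.}, 55:1461--1506, 2002.

\bibitem{HSB} S.~Hosseinmardi, X.~Sun, and R.~Bostanabad. On the importance of geometric nonlinearity and temperature-dependent properties in multi-material thermo-mechanical topology optimization. arXiv:2608.10344, 2026.

\bibitem{Kempe} A.~B.~Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. \emph{Proc. London Math. Soc.}, 7:213--216, 1876.

\bibitem{LLKM} G.~A.~Lesieutre, J.~Y.~Loverich, G.~H.~Koopmann, and E.~M.~Mockensturm. A nonlinear transmission that increases piezo-stack work output. Conference paper, 2003.

\bibitem{Lutz} M.~K.~Lutz. \emph{Study of work flow in piezoelectrically driven linear and non-linear systems}. Thesis, Massachusetts Institute of Technology.

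\bibitem{Milton} G.~W.~Milton. Complete characterization of the macroscopic deformations of periodic unimode metamaterials of rigid bars and pivots. \emph{J. Mech. Phys. Solids}, 61:1543--1560, 2013.

\bibitem{MBH} G.~W.~Milton, M.~Briane, and D.~Harutyunyan. On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials. \emph{Math. Mech. Complex Syst.}, 5:41--94, 2017.

\bibitem{MCE} G.~W.~Milton and M.~Camar-Eddine. Near optimal pentamodes as a tool for guiding stress while minimizing compliance in 3d-printed materials: a complete solution to the weak G-closure problem for 3d-printed materials. arXiv:1712.02292, 2017.

\bibitem{MC} G.~W.~Milton and A.~V.~Cherkaev. Which elasticity tensors are realizable? \emph{J. Eng. Mater. Technol.}, 117:483--493, 1995.

\bibitem{MN} S.~M\"uller and S.~Neukamm. On the commutability of homogenization and linearization in finite elasticity. \emph{Arch. Ration. Mech. Anal.}, 201:465--500, 2011.

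\bibitem{RF} H.~Rodrigues and P.~Fernandes. A material based model for topology optimization of thermoelastic structures. \emph{Int. J. Numer. Methods Eng.}, 38:1951--1965, 1995.

\bibitem{Sigmund} O.~Sigmund. Design of multiphysics actuators using topology optimization, Parts I and II. \emph{Comput. Methods Appl. Mech. Eng.}, 190:6577--6627, 2001.

\end{thebibliography}

\end{document}
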